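\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Networks With Jumps in High Dimensions:\\
The Limit of the TD-Lasso and Exact Recovery Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian graphical model changes at unknown times and is observed once at each of $n$ time points. Kolar and Xing (2010) estimated it by a convex program, the TD-Lasso, and conjectured that this program remains valid when the dimension $p$ is much larger than $n$. We settle the conjecture for networks of bounded degree and fixed signal strength. For $p\ge n^{1+\varepsilon}$, the best tuned TD-Lasso recovers the partition and the neighborhoods up to a fraction of the sample of exact order $p\log(n)/n^2$. Once $p$ exceeds a constant multiple of $n^2/\log n$, it fails for every tuning. We then find, up to a logarithm, the dimension at which any symmetric fusion norm breaks down. Finally, we remove the barrier. With $\ell_1$ fusion, the graph is correct at every time point at distance $C\log(np)$ from the block boundaries. When the jumps affect a fixed fraction of the nodes, one convex program recovers the number of blocks, the exact boundaries and the graph at every time point from blocks of length $C\log(np)$. None of the results assumes that the number of blocks has been estimated correctly.
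\end{abstract}

\section{Introduction}

Gene networks rewire during development, and the dependence between brain regions changes with the task. In such problems there is often a single measurement per time point, and the variables far outnumber the time points. One would like to learn both when the network changes and what it is between the changes.

For a static Gaussian graphical model, the graph can be found by running a Lasso of each variable on the others (Meinshausen and B\"uhlmann, 2006). Kolar and Xing (2010) extended this approach to independent observations
\begin{equation}\label{model}
X_i\sim\mathcal N_{p+1}(0,\Sigma^j),\qquad i\in\Bc^j=\{T_{j-1},\dots,T_j-1\},
\end{equation}
where the boundaries $1=T_0<\dots<T_B=n+1$ and their number are unknown. Their TD-Lasso ties successive regressions together through the $\ell_2$ norm of their difference. The earlier TESLA method of Ahmed and Xing (2009) uses the $\ell_1$ norm instead. The theorems of Kolar and Xing hold for fixed $p$ and presuppose that the solution has the right number of blocks, or a bounded number. They conjectured that the method is valid for $p\gg n$ and asked for its rate of convergence there.

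The $\ell_2$ fusion penalty has since been combined with other losses (Gibberd and Roy, 2017; Le Bars et al., 2019; Lin et al., 2024), and the theory has kept its conditional form. Gibberd and Roy assume the right number of blocks, and with bounded eigenvalues their jump condition forces $n\gtrsim p\log p$. The conditions of Lin et al.\ (2024) force $n\gg p^2$. Boundaries can be located in high dimensions by multi-stage or combinatorial procedures (Kolar et al., 2009; Kaul et al., 2020; Bai and Safikhani, 2022; Li et al., 2023). Those results do not tell us whether the solution of the convex program is itself the right network.

We answer this question in three steps.
\begin{enumerate}
\item For $p\ge n^{1+\varepsilon}$, the TD-Lasso has to spread each jump over about $p\log(n)/n$ time points, and it can be tuned to be correct everywhere else. The conjecture is therefore false if exactly $B$ blocks are required. If short blocks near the boundaries are tolerated, it is true up to $p\asymp n^2/\log n$ and false beyond (Theorems~\ref{upper} and~\ref{lower}).
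\item A symmetric fusion norm $\Psi$ has an effective dimension $D_\Psi=p/\Psi(1,\dots,1)$. The estimator can be tuned to be consistent if $D_\Psi\log(np)\ll n$. If $D_\Psi\gg n$, all its solutions are asymptotically constant in time (Theorem~\ref{norms}).
\item TESLA selects the right neighborhoods in exponentially large dimension (Theorem~\ref{tesla}). A program that pools the nodes and uses both norms makes no error at any time point (Theorem~\ref{exact}).
\end{enumerate}

Several ideas come from earlier work. The primal-dual witness is due to Wainwright (2009). Rojas and Wahlberg (2014) treated the dual variable of the scalar fused Lasso as a random bridge and identified the staircase obstruction. Bleakley and Vert (2011) showed that pooling many signals locates a single change in mean exactly, and suggested that several changes need sufficiently different directions. The penalty of Theorem~\ref{exact} was used for copy number data by Zhang et al.\ (2012).

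The estimators are defined in \S\ref{s:proc} and the results are stated in \S\ref{s:res}. We conclude in \S\ref{s:conc}. Proofs are in \S\ref{s:proofs}, and two supporting lemmas are in the Appendix.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $[l:m]=\{l,\dots,m-1\}$, $n_j=|\Bc^j|$ and
\[
L=\log(np),\qquad \omega(k)=\sqrt{Lk}+L .
\]
The letters $I,J,W$ denote intervals, and $S(\theta)$ is the support of $\theta$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions and on constants fixed in the statement at hand.

\section{Graph estimation with fusion penalties}\label{s:proc}

Fix a node $a$. Put $y_i=X_{i,a}$ and let $x_i\in\R^p$ collect the other coordinates, with covariance $\Gamma^j$ on $\Bc^j$. Then
\[
y_i=x_i^\top\beta_i^*+\epsilon_i,\qquad \beta^*_i=\theta^j\ \text{ for } i\in\Bc^j,
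\]
with $\epsilon_i$ Gaussian and independent of $x_i$. The neighborhood of $a$ on $\Bc^j$ is $S^j=S(\theta^j)$. Let $N^j=[p]\setminus S^j$ and $S=\bigcup_jS^j$.

Let $\Psi$ be a norm on $\R^p$ that is invariant under permutations and sign changes, with $\Psi(1,0,\dots,0)=1$. For $\lambda_1,\lambda_2>0$, a \emph{solution} $\hat\beta$ is any minimizer of
\begin{equation}\label{prog}
\frac12\sum_{i=1}^n(y_i-x_i^\top\beta_i)^2+\pen(\beta),\qquad
\pen(\beta)=\lambda_1\sum_{i=2}^n\Psi(\beta_i-\beta_{i-1})+\lambda_2\sum_{i=1}^n\|\beta_i\|_1 .
\end{equation}
The TD-Lasso is the case $\Psi=\|\cdot\|_2$. The case $\Psi=\|\cdot\|_1$ is the Gaussian version of TESLA.

We also study a pooled program. Let $\Theta^j$ be the matrix with zero diagonal whose row $a$ holds the vector $\theta^j$ of node $a$. Its support is the graph on $\Bc^j$. Over matrices $\Theta_1,\dots,\Theta_n$ with zero diagonal, minimize
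\begin{equation}\label{pool}
\sum_{i=1}^n\Big(\frac12\|X_i-\Theta_iX_i\|_2^2+\lambda_2\|\Theta_i\|_1\Big)
+\sum_{i=2}^n\Big(\lambda_1\|\Theta_i-\Theta_{i-1}\|_F+\lambda_3\|\Theta_i-\Theta_{i-1}\|_1\Big).
\end{equation}

\section{Theoretical results}\label{s:res}

\subsection{Assumptions}

The dimension and the model may change with $n$. The constants below do not.
\begin{description}
\item[A1] Each $\Sigma^j$ has unit diagonal and eigenvalues in $[\phi_{\min},\phi_{\max}]\subset(0,\infty)$.
\item[A2] $|S^j|\le s$, and $|\theta^j_b|\ge\theta_{\min}>0$ for $b\in S^j$.
\item[A3] Every row of $\Gamma^j_{N^jS^j}(\Gamma^j_{S^jS^j})^{-1}$ has $\ell_1$ norm at most $1-\alpha$, where $\alpha\in(0,1]$.
\item[A4] $B\ge2$, $n_j\ge\tau n$ and $\|\theta^{j+1}-\theta^j\|_2\ge\xi$, where $\tau,\xi>0$.
\item[A5] Let $z^j$ be the unit vector along $\theta^{j+1}-\theta^j$, and $z^0=z^B=0$. Then $\|z^j-z^{j-1}\|_2\ge\gamma>0$ for all $j\in[B]$.
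\end{description}
Assumptions A1--A4 are those of Kolar and Xing, with bounded degree and signals of fixed size. They give $|S|\le s/\tau$, $\|\theta^j\|_1\le C$ and $\operatorname{Var}\epsilon_i\ge\phi_{\min}$. Assumption A5 rules out two successive jumps in the same direction and is automatic when $B=2$. Without it, even the scalar fused Lasso places false boundaries deep inside a block (Rojas and Wahlberg, 2014).

\subsection{The rate of the TD-Lasso}

For a solution $\hat\beta$, write $d_i=\hat\beta_i-\hat\beta_{i-1}$ and $r_i=y_i-x_i^\top\hat\beta_i$. Setting the subdifferential of \eqref{prog} to zero gives the following form of Lemma 1 of Kolar and Xing (2010).

\begin{lemma}\label{kkt}
$\hat\beta$ is a solution if and only if there are $v_i\in\partial\|\hat\beta_i\|_1$ for $i\in[n]$ and $u_i\in\lambda_1\partial\Psi(d_i)$ for $2\le i\le n$ such that, with $u_1=u_{n+1}=0$,
\begin{equation}\label{rec}
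u_{i+1}-u_i=\lambda_2v_i-r_ix_i,\qquad i\in[n].
\end{equation}
\end{lemma}

The lemma shows why the number of blocks should not be assumed correct. Kolar and Xing take $p$ fixed and $\lambda_1,\lambda_2\to0$. Then \eqref{rec} gives $\max_i|r_i|\,\|x_i\|_2\le2\lambda_1+\sqrt p\,\lambda_2\to0$. By the law of large numbers, the probability that some path with $B$ blocks fits the data this well tends to zero. Lin et al.\ (2016) make a related remark about the scalar fused Lasso.

Let $0\le w\le\tau n/4$ be an integer. We say that $\hat\beta$ \emph{resolves the network at width $w$} if, for each $j$, it takes a single value $\hat\theta^j$ on the core $[T_{j-1}+w:T_j-w]$, and
\[
\sgn\hat\theta^j=\sgn\theta^j,\qquad\|\hat\theta^j-\theta^j\|_2\le\xi/4 .
\]
The estimated and true sets of boundaries are then within Hausdorff distance $w$, and the neighborhood is correct at all but $2Bw$ time points.

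\begin{theorem}\label{upper}
Assume A1--A5. Fix a sufficiently small constant $\lambda_2$, and let $\lambda_1=\alpha\lambda_2\tau n/32$ and
\[
w_0=(1+p/n)\log n .
\]
If $w_0\le cn$, then with probability at least $1-(np)^{-2}$ every TD-Lasso solution resolves the network at a width at most $Cw_0$.
\end{theorem}

The next theorem limits how fast the TD-Lasso can pass from one sparse model to another. It holds for all penalties at once, so it covers BIC and every other data-driven choice.

\begin{theorem}\label{lower}
Assume A1, A2, A4 and $p\ge n^{1+\varepsilon}$ for a fixed $\varepsilon\in(0,1]$. With probability tending to one, the following holds for all $\lambda_1,\lambda_2>0$ and all TD-Lasso solutions. Suppose that $\hat\beta$ takes constant values $\theta$ and $\theta'$, both supported in $S$, on two disjoint intervals of length at least $\tau n/2$, with $w$ time points between them. If $w=0$, then $\theta=\theta'$. In general,
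\[
\|\theta-\theta'\|_2\le C(w+\log n)\max\Big\{\frac{n}{p\log n},\ \frac1{\sqrt{p\log n}}\Big\}.
\]
\end{theorem}

Apply Theorem~\ref{lower} to two adjacent cores, whose values differ by at least $\xi/2$, or to two adjacent estimated blocks. Together with Theorem~\ref{upper}, this settles the conjecture.

\begin{corollary}\label{cor}
Assume A1--A5 and $p\ge n^{1+\varepsilon}$. With probability tending to one:
\begin{enumerate}
\item[(i)] if $p\le cn^2/\log n$, the smallest width at which some tuning of the TD-Lasso resolves the network is of order $p\log(n)/n$;
\item[(ii)] if $p\ge Cn^2/\log n$, no tuning resolves the network at any width;
\item[(iii)] no solution has exactly $B$ blocks, boundaries within $\tau n/4$ of the true ones, and correct neighborhoods.
\end{enumerate}
\end{corollary}

These statements hold for every network that satisfies the assumptions. Dropping the requirement $\|\hat\theta^j-\theta^j\|_2\le\xi/4$ does not save the conjecture, as the example at the end of \S\ref{p:lower} shows.

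The rate has a geometric explanation. The vector $u_i$ stays in a ball of radius $\lambda_1\lesssim n$ and touches its surface at a jump. The coordinates in $S$ move at bounded speed, so $k$ steps later only $O(nk)$ of squared length is left for the other coordinates. One large residual uses $p\log n$ of it.

\subsection{Other fusion norms}

\begin{theorem}\label{norms}
Assume A1, A2 and A4, and let $D_\Psi=p/\Psi(1,\dots,1)$.
\begin{enumerate}
\item[(a)] If $D_\Psi L/n\to0$, there are deterministic $\lambda_1,\lambda_2$ for which $n^{-1}\sum_i\|\hat\beta_i-\beta_i^*\|_2\to0$ in probability, uniformly over solutions.
\item[(b)] If $D_\Psi/n\to\infty$, then $\min_\theta n^{-1}\sum_i\|\hat\beta_i-\theta\|_\infty\to0$ in probability, uniformly over $\lambda_1,\lambda_2>0$ and over solutions. In particular, the error in (a) stays bounded away from zero.
\end{enumerate}
\end{theorem}

For the $\ell_q$ norm, $D_\Psi=p^{1-1/q}$. Up to logarithms, the critical dimension is therefore $n^{q/(q-1)}$, which is $n$ for $q=\infty$ and $n^2$ for $q=2$. For $q=1$, and for the average of the $\ell_1$ and $\ell_2$ norms, $\log p=o(n)$ suffices. Part (b) makes no sparsity assumption on the solution.

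\subsection{Correct neighborhood selection in exponential dimension}

For TESLA we need no condition on the number, size or direction of the jumps.

\begin{theorem}\label{tesla}
Assume A1--A3 and let $\Psi=\|\cdot\|_1$. Fix a sufficiently small constant $\lambda_2$ and then a sufficiently large constant $K$. Let $w=\lceil KL\rceil$ and $\lambda_1=\alpha\lambda_2w/16$. With probability at least $1-(np)^{-2}$, every solution satisfies $\sgn\hat\beta_t=\sgn\beta_t^*$ at every $t$ for which $\{t-w,\dots,t+w\}$ lies in one block.
\end{theorem}

Kolar and Xing saw little hope of recovering the graph right next to a boundary. For bounded $p$ it is indeed impossible, because one observation cannot be assigned reliably to its block. In their model, however, every node jumps at every boundary, and a large dimension then helps. We use a pooled form of A4 and A5, in which $B\ge2$ may be arbitrarily large.
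\begin{description}
\item[A6] For some $\Delta$, we have $\Delta\le n_j\le\Delta/\tau$ and $\|\Theta^{j+1}-\Theta^j\|_F\ge\xi\sqrt p$. Let $Z^j$ be $\Theta^{j+1}-\Theta^j$ scaled to unit Frobenius norm, and $Z^0=Z^B=0$. Then $\|Z^j-Z^{j-1}\|_F\ge\gamma$ for all $j\in[B]$.
\end{description}

\begin{theorem}\label{exact}
Assume A6, and A1--A3 at every node. There is a constant $\kappa>0$ with the following property. Fix a sufficiently small constant $\lambda_2$, and let $\lambda_1=\kappa\lambda_2\Delta\sqrt p$ and $\lambda_3=\lambda_2^2\Delta$. If
\[
\Delta\ge C\log(np)\qquad\text{and}\qquad p\ge C\log^2(np),
\]
then with probability at least $1-2(np)^{-2}$ the program \eqref{pool} has a unique solution. This solution changes exactly at $T_1,\dots,T_{B-1}$, and $\sgn\hat\Theta_i=\sgn\Theta^j$ for all $j$ and all $i\in\Bc^j$.
\end{theorem}

Even with a known partition, every method needs of order $\log p$ observations per block (Wang et al., 2010). When $n$ is at most polynomial in $p$, the block lengths required by Theorems~\ref{tesla} and~\ref{exact} are thus optimal up to a constant.

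\section{Conclusion}\label{s:conc}

The fusion norm decides how large a network with jumps can be estimated. The $\ell_2$ norm blurs each boundary over $p\log(n)/n$ observations and stops working at $p\asymp n^2/\log n$. An $\ell_1$ term removes this limit, and pooling the nodes removes the blur. We have not optimized the dependence on the degree or the signal strength, and our positive results use penalties that depend on the constants in the assumptions. Theorem~\ref{norms} leaves a logarithmic gap.

\section{Proofs}\label{s:proofs}

Except in the proofs of Theorems~\ref{lower} and~\ref{norms}(b), we work on the event $\Ec$ of Lemma~\ref{conc}. The length $H\asymp L$ and the \emph{tilted Lasso} are defined in Lemma~\ref{static}. Both lemmas are in the Appendix.

We use one identity repeatedly. Let $(\hat\beta,u,v)$ and $(\bar\beta,\bar u,\bar v)$ both satisfy \eqref{rec} on $I=[l:m]$, each with its own residuals. Put $\delta_i=\hat\beta_i-\bar\beta_i$ and $f_i=x_i^\top\delta_i$. Subtracting the recursions, pairing with $\delta_i$ and summing by parts gives
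\begin{multline}\label{comp}
\sum_{i\in I}f_i^2+\lambda_2\sum_{i\in I}\ip{v_i-\bar v_i}{\delta_i}
+\sum_{l<i<m}\ip{u_i-\bar u_i}{\delta_i-\delta_{i-1}}\\
=\ip{u_m-\bar u_m}{\delta_{m-1}}-\ip{u_l-\bar u_l}{\delta_l}.
\end{multline}
If $\bar v_i\in\partial\|\bar\beta_i\|_1$, each coordinate contributes a nonnegative amount to the second sum.

\subsection{Proof of Theorem~\ref{upper}}

By Theorem~\ref{lower}, the natural candidate with the true partition and supports is in general not a solution. We use it only to get rough bounds. These bounds yield well-behaved time points near the ends of each block, and we build an exact witness between them.

Since $w_0\le cn$, we have $L\le3\log n\le3w_0$, $(p+L)L\le3nw_0$ and $H\le\tau n/2$. In this subsection $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{path}
Let $I=[l:m]\subset\Bc^j$ with $|I|\ge\tau n/2$, and let $M\ge1$. Let $U,U'\in\R^p$ satisfy
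\[
\|U\|,\|U'\|\le R\le\lambda_1,\qquad\|U-U'\|\ge\gamma\lambda_1/4,\qquad
\|U_{S^c}\|^2,\|U'_{S^c}\|^2\le Mnw_0 .
\]
Let $\theta$ be the tilted Lasso on $I$ with tilt $(U'-U)/|I|$. Then the constant path $\theta$ satisfies \eqref{rec} on $I$ with vectors $\bar v_i\in\partial\|\theta\|_1$ and $\bar u_i$ such that
\[
\bar u_l=U,\qquad\bar u_m=U',\qquad\|\bar v_{i,N^j}\|_\infty\le1-\alpha/2,\qquad
\|\bar u_i\|^2\le R^2+CMnw_0 .
\]
\end{lemma}

\begin{proof}
The entries of the tilt are at most $4\lambda_1/(\tau n)=\alpha\lambda_2/8$, so Lemma~\ref{static} applies. Let $\rho_i$ and $g$ be as in that lemma. Cut $I$ into intervals with lengths between $H$ and $2H$. For $i$ in a piece $J$, let $g_i$ equal $g$ on $S^j$ and $|J|^{-1}\sum_{t\in J}\rho_tx_t$ on $N^j$. Define
\[
\lambda_2\bar v_i=g_i+\frac{U'-U}{|I|},\qquad
\bar u_t=\ell_t+q_t,\qquad q_t=\sum_{i\in[l:t]}(g_i-\rho_ix_i),
\]
where $\ell_t$ interpolates linearly from $U$ to $U'$. The recursion and the end values hold by construction. The claims about $\bar v_i$ follow from Lemma~\ref{static}.

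Let $k=\min(t-l,m-t)$. The vector $q_{t,N^j}$ vanishes at the ends of each piece. Hence Lemma~\ref{static} gives $\|q_{t,S}\|\le C\omega(k)$, while \eqref{E2} and \eqref{E3} give $\|q_{t,S^c}\|^2\le C(p+L)L\le Cnw_0$. With $\nu=(t-l)/|I|$,
\begin{equation}\label{chord}
\|\ell_t\|^2=(1-\nu)\|U\|^2+\nu\|U'\|^2-\nu(1-\nu)\|U-U'\|^2\le R^2-cnk .
\end{equation}
Bounding $\ip{\ell_t}{q_t}$ separately on $S$ and $S^c$, we obtain
\[
\|\bar u_t\|^2\le R^2-cnk+Cn\omega(k)+CMnw_0 .
\]
Finally, $C\omega(k)-ck$ is at most a constant multiple of $L$.
\end{proof}

\paragraph{Step 1: rough bounds.}
Let $\bar\beta$ minimize \eqref{prog} among paths that equal, on each $\Bc^j$, a vector $\bar\theta^j$ supported in $S^j$. By its optimality conditions, $\bar\theta^j$ is the tilted Lasso on $\Bc^j$ with tilt $\lambda_1(\bar z^j-\bar z^{j-1})/n_j$. Here $\bar z^j\in\partial\|\bar\theta^{j+1}-\bar\theta^j\|$ and $\bar z^0=\bar z^B=0$. Lemma~\ref{static} gives $\|\bar\theta^j-\theta^j\|_1\le C_1\lambda_2$. For small $\lambda_2$, the jumps of $\bar\beta$ therefore have size at least $\xi/2$, each $\bar z^j$ is supported in $S$, and $\|\bar z^j-\bar z^{j-1}\|\ge3\gamma/4$.

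Apply Lemma~\ref{path} on each block with $U=\lambda_1\bar z^{j-1}$ and $U'=\lambda_1\bar z^j$. This gives $\bar u$ and $\bar v$ on the whole sample, with $\|\bar u_i\|\le\lambda_1+Cw_0$.

Let $\hat\beta$ be any solution, and use \eqref{comp} with $I=[n]$, where the right side is zero. Comparison with the zero path gives $\sum_i\|d_i\|\le\sum_iy_i^2/(2\lambda_1)\le C$. Therefore
\[
\sum_i\ip{u_i-\bar u_i}{d_i}\ge\sum_i(\lambda_1-\|\bar u_i\|)\|d_i\|\ge-Cw_0 .
\]
The jump of $\bar\beta$ at $T_j$ contributes to the third sum in \eqref{comp} the amount
\[
\|\bar\theta^{j+1}-\bar\theta^j\|\,(\lambda_1-\ip{u_{T_j}}{\bar z^j})\ge\frac{\xi}{4\lambda_1}\|u_{T_j}-\lambda_1\bar z^j\|^2 .
\]
For $i\in\Bc^j$ and $b\in S^j$ we have $(v_{i,b}-\bar v_{i,b})\delta_{i,b}\ge|v_{i,b}-\bar v_{i,b}|\theta_{\min}/2$. We conclude that, for all $j$,
\begin{equation}\label{rough}
\sum_if_i^2\le Cw_0,\qquad
\sum_{i\in\Bc^j}\|(v_i-\bar v_i)_{S^j}\|_1\le Cw_0,\qquad
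\|u_{T_j}-\lambda_1\bar z^j\|^2\le Cnw_0 .
\end{equation}

\paragraph{Step 2: good time points.}
Fix $\Bc^j=[T:T']$. Let $\rho_i$ and $g$ belong to $\bar\theta^j$, so that $r_i=\rho_i-f_i$. From now on $\ell_t$ interpolates linearly from $u_T$ to $u_{T'}$. Each coordinate of $\ell_t$ has slope at most $\alpha\lambda_2/16$ in absolute value.

Call $t$ \emph{good} if $\sum_{|i-t|\le h}f_i^2\le\eta^2h$ for all integers $h\ge1$, where $\eta$ is a small constant. By \eqref{rough} and the Hardy--Littlewood inequality, at most $Cw_0$ time points are not good. Let $t$ be good, with $k=\min(t-T,T'-t)\ge H$.

Let $J\subset\Bc^j$ have the form $[t':t]$ or $[t:t']$, with $|J|\ge H$. For $b\in N^j$, Lemma~\ref{static} and \eqref{E3} give
\begin{equation}\label{drift}
\Big|\sum_{i\in J}r_ix_{i,b}\Big|\le(1-5\alpha/8)\lambda_2|J|+C\eta|J|\le(1-\alpha/2)\lambda_2|J| .
\end{equation}
For shorter intervals, put $\Phi_b=\max_{J\subset[t-H:t+H]}|\sum_{i\in J}r_ix_{i,b}|$. The sum of $r_i^2$ over this window is at most $CL$, so \eqref{E2} gives $\sum_b\Phi_b^2\le Cnw_0$.

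Let $A_t=S^j\cup S(\hat\beta_{t-1})\cup S(\hat\beta_t)$. Let $\tilde u_t$ equal $u_t$ on $A_t$ and $\ell_t$ elsewhere. We claim that
\begin{equation}\label{run}
\min(-\Phi_b,\ell_{t,b})\le\tilde u_{t,b}\le\max(\Phi_b,\ell_{t,b}),\qquad b\in N^j .
\end{equation}
Only $b\in A_t$ needs proof. By symmetry, suppose that coordinate $b$ of $\hat\beta$ is positive at $t-1$ or at $t$. Let $[l':m']$ be the maximal interval in $\Bc^j$ that contains this point and on which the coordinate is positive. Then $l'\le t\le m'$, and
\[
u_{t,b}-u_{l',b}=\lambda_2(t-l')-\sum_{i\in[l':t]}r_ix_{i,b}\ge-\Phi_b
\]
by \eqref{drift} and the definition of $\Phi_b$. If $l'>T$, then $d_{l',b}>0$, so $u_{l',b}>0$ and $u_{t,b}\ge-\Phi_b$. If $l'=T$, then \eqref{drift} gives $u_{t,b}\ge u_{T,b}+\alpha\lambda_2(t-T)/2\ge\ell_{t,b}$. The same argument on $[t:m']$ gives the upper bound, because $u_{m',b}<0$ when $m'<T'$.

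For $b\in S^j$, the increment $u_{i+1,b}-u_{i,b}$ is a constant plus
\[
\lambda_2(v_{i,b}-\bar v_{i,b})-(\rho_ix_{i,b}-g_b)+f_ix_{i,b}.
\]
By \eqref{rough}, \eqref{E3} and Lemma~\ref{static}, the sum of these terms over any $J\subset\Bc^j$ is at most $C(w_0+\sqrt{w_0|J|})$ in absolute value. Summing from the nearer end of the block gives $|u_{t,b}-\ell_{t,b}|\le C(w_0+\sqrt{w_0k})$.

By \eqref{rough} and $w_0\le cn$, we have $\|u_T-u_{T'}\|\ge\gamma\lambda_1/2$ and $\|\ell_{t,S^c}\|^2\le Cnw_0$. As in \eqref{chord}, $\|\ell_t\|^2\le\lambda_1^2-cnk$. Combining these bounds with \eqref{run}, and absorbing the term $Cn\sqrt{w_0k}$, gives
\begin{equation}\label{margin}
\|\tilde u_t\|^2\le\lambda_1^2-cnk+Cnw_0,\qquad\|\tilde u_{t,S^c}\|^2\le Cnw_0 .
\end{equation}
Also, \eqref{rec}, \eqref{rough} and \eqref{E3} give $\|(\tilde u_t-u_T)_S\|\le C(t-T+w_0)$, and likewise at $T'$.

\paragraph{Step 3: an exact witness.}
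Let $K$ be a large constant. Choose good points $l$ and $m$ such that $l-T$ and $T'-m$ lie between $Kw_0$ and $2Kw_0$. If $w_0/n$ is small enough in terms of $K$, then $I=[l:m]$ has length at least $\tau n/2$, and
\[
\|\tilde u_l-\tilde u_m\|\ge3\gamma\lambda_1/4-CKw_0-C\sqrt{nw_0}\ge\gamma\lambda_1/4 .
\]
Apply Lemma~\ref{path} with $U=\tilde u_l$ and $U'=\tilde u_m$, and call the result $(\check\theta,\check u,\check v)$. By \eqref{margin},
\[
\|\check u_i\|^2\le\lambda_1^2-cKnw_0+Cnw_0,
\]
where $c$ and $C$ do not depend on $K$. So $\|\check u_i\|<\lambda_1$ for large $K$.

Use \eqref{comp} on $I$ with this witness. The vector $u_l-\tilde u_l$ vanishes on $A_l$, which contains the support of $\hat\beta_l-\check\theta$. In the same way, $u_m-\tilde u_m$ is orthogonal to $\hat\beta_{m-1}-\check\theta$. The right side is therefore zero, and
\[
\sum_{i\in I}\big(x_i^\top(\hat\beta_i-\check\theta)\big)^2
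+\frac{\alpha\lambda_2}2\sum_{i\in I}\|\hat\beta_{i,N^j}\|_1
+\sum_{l<i<m}(\lambda_1-\|\check u_i\|)\|d_i\|\le0 .
\]
Thus $\hat\beta$ is constant on $I$ and supported in $S^j$. The Gram matrix on $S^j$ is invertible, so the constant is $\check\theta$. By Lemma~\ref{static}, it has the right signs and lies within $C_1\lambda_2\le\xi/4$ of $\theta^j$. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{p:lower}

Here the constants do not depend on $\lambda_1$ or $\lambda_2$. Let $k=\lceil n^{\varepsilon/2}\rceil$. With probability tending to one, the following three properties hold.
\begin{itemize}
\item The bounds \eqref{E1} and \eqref{E3} hold for the vectors $(y_i,x_{i,S})$, with $\log n$ in place of $L$.
\item $\|x_{i,S^c}\|_2\ge\sqrt p/2$ for all $i$.
\item Any $k$ consecutive indices include a \emph{spike}, that is, an $i$ with $|\epsilon_i|\ge c\sqrt{\log n}$ and $\|x_{i,S}\|_2^2\le2|S|$.
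\end{itemize}
The first is Lemma~\ref{conc} in bounded dimension, and the second is Gaussian concentration. For the third, take $c$ small. Each index is then a spike with probability at least $n^{-\varepsilon/4}$, independently of the others, so the failure probability is at most $n\exp(-n^{\varepsilon/4})$.

Suppose that $\zeta=\|\theta-\theta'\|_2>0$. Comparison with the zero path gives $\sum_ir_i^2\le\sum_iy_i^2\le Cn$. Both intervals have length of order $n$, so \eqref{E1} yields $\|\theta\|_1,\|\theta'\|_1\le C$.

Some coordinate $b\in S$ is nonzero, say positive, on one of the two intervals. Extend that interval to a maximal interval $J$ of positivity. The coordinate $u_{\cdot,b}$ is nonnegative at the left end of $J$ and nonpositive at the right end. Hence
\begin{equation}\label{lam2}
\lambda_2|J|\le\sum_{i\in J}r_ix_{i,b}\le Cn .
\end{equation}
So $\lambda_2\le C$, and summing \eqref{rec} gives $\|u_{t,S}\|_2\le Cn$ for all $t$.

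Let $l$ be the last point of the earlier interval, on which $\hat\beta=\theta$, and let $m$ be the first point of the later one. Summation by parts gives
\begin{align*}
\lambda_1\zeta\le\sum_{i=l+1}^m\ip{u_i}{d_i}
&=\ip{u_m}{\theta'-\theta}+\sum_{l<i<m}\big(r_ix_i^\top(\hat\beta_i-\theta)-\lambda_2\ip{v_i}{\hat\beta_i-\theta}\big)\\
&\le\zeta\|u_{m,S}\|_2+G,
\end{align*}
where $G=\sum_{l<i<m}\big(\frac14(y_i-x_i^\top\theta)^2+\lambda_2\|\theta\|_1\big)$. The last step uses $x_i^\top(\hat\beta_i-\theta)=(y_i-x_i^\top\theta)-r_i$. We have $G\le C(w+\log n)$, and $G=0$ if $w=0$.

For $m\le t\le m+k$, the recursion gives $\|u_{t,S}-u_{m,S}\|_2\le Ck$. Put $h=G/\zeta+Ck$. Then $\lambda_1-\|u_{t,S}\|_2\le h$, and so
\[
\|u_{t,S^c}\|_2^2\le\lambda_1^2-\|u_{t,S}\|_2^2\le h(h+Cn).
\]
At a spike $i\in[m:m+k]$ we have $|r_i|\ge c\sqrt{\log n}-C$. Therefore
\[
\|u_{i+1,S^c}-u_{i,S^c}\|_2\ge|r_i|\sqrt p/2-\lambda_2\sqrt p\ge c\sqrt{p\log n}.
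\]
The last two displays give $h\ge c\min\{p\log(n)/n,\sqrt{p\log n}\}$. Since $k$ is of smaller order than this minimum, the same bound holds for $G/\zeta$. This proves both claims. \qed

\paragraph{An example.}
Take two blocks of equal length, $\Gamma^1=\Gamma^2$ equal to the identity, $\theta^1=(0.4,0.1,0,\dots,0)$ and $\theta^2=(0,0.1,0,\dots,0)$. Let $p\log(n)/n^2\to\infty$, and work on the event above. Suppose that a solution is constant, with the right signs, on the two cores, where $w=o(n)$. Theorem~\ref{lower} gives $\hat\theta^1_1=o(1)$. Summing the first coordinate of \eqref{rec} over $[n]$ then gives $\lambda_2\ge0.2-o(1)$. The first inequality of \eqref{lam2}, applied to the second coordinate, gives $\lambda_2\le0.1+o(1)$. So no tuning recovers both the boundary fractions and the signed neighborhoods of this network.

\subsection{Proof of Theorem~\ref{norms}}

By symmetry and convexity, $\|h\|_\infty\le\Psi(h)\le\|h\|_1\le D_\Psi\Psi(h)$. Write $V(\beta)=\sum_i\Psi(\beta_i-\beta_{i-1})$.

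\emph{(a)} Let $\eta=(D_\Psi L/n)^{1/3}$ and $k=\lceil L/\eta^2\rceil$. Then $kD_\Psi\le2n\eta$ and $\omega(2k)\le Ck\eta$. Cut $[n]$ into intervals $W$ with lengths between $k$ and $2k$. Put $\delta=\hat\beta-\beta^*$ and $f_i=x_i^\top\delta_i$. Let $V_W$ be the sum of $\|\delta_i-\delta_{i-1}\|_1$ within $W$, so that $\sum_WV_W\le D_\Psi V(\delta)$. For $l\in W$, expand $\delta_i-\delta_l$ into increments and use \eqref{E3} to get
\begin{equation}\label{osc}
\Big(\sum_{i\in W}(f_i-x_i^\top\delta_l)^2\Big)^{1/2}\le C\sqrt k\,V_W .
\end{equation}
With \eqref{E1}, this gives $|\sum_{i\in W}\epsilon_if_i|\le Ck\eta\|\delta_l\|_1+CkV_W$. Averaging over $l\in W$ and summing over $W$,
\[
\Big|\sum_i\epsilon_if_i\Big|\le C_2\eta\Big(\sum_i\|\delta_i\|_1+nV(\delta)\Big).
\]
Take $\lambda_2=2C_2\eta$ and $\lambda_1=n\lambda_2$, so that the right side is $\pen(\delta)/2$. Comparing the objective at $\hat\beta$ and at $\beta^*$ gives $\sum_if_i^2+\pen(\delta)\le4\pen(\beta^*)\le Cn\eta$. In particular, $\sum_i\|\delta_i\|_1\le Cn$ and $V(\delta)\le C$. By \eqref{E1} and \eqref{osc},
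\[
\|\delta_l\|_2\le C\Big(\frac1k\sum_{i\in W}f_i^2\Big)^{1/2}+CV_W+C\sqrt\eta\,\|\delta_l\|_1,\qquad l\in W.
\]
Summing over $l$ gives $n^{-1}\sum_l\|\delta_l\|_2\le C\sqrt\eta\to0$.

\emph{(b)} Fix $K\ge1$, and let $\psi_{i,b}=\sgn(x_{i,b})\mathbf 1\{|x_{i,b}|\ge K\}$. Let $2c_K=\mathbb E(|Z|-K)_+$ for a standard normal $Z$. Since $p\ge D_\Psi\gg n$, Gaussian concentration shows that, with probability tending to one, $\sum_iy_i^2\le4n$ and
\[
x_i^\top\psi_i\ge\sum_b(|x_{i,b}|-K)_+\ge c_Kp\qquad\text{for all } i .
\]
Also $x_i^\top\psi_i\ge K\|\psi_i\|_1$. Every solution has $\sum_ir_i^2\le\sum_iy_i^2$, and hence $\sum_i|x_i^\top\hat\beta_i|\le4n$.

The path $\tilde\beta_i=(x_i^\top\hat\beta_i)\psi_i/(x_i^\top\psi_i)$ has the same fitted values as $\hat\beta$. For large $n$ it satisfies
\[
\sum_i\|\tilde\beta_i\|_1\le\frac{4n}K,\qquad V(\tilde\beta)\le\frac{8n}{c_KD_\Psi}\le\frac4K .
\]
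Optimality gives $\pen(\hat\beta)\le\pen(\tilde\beta)$. Whatever the penalties, it follows that $n^{-1}\sum_i\|\hat\beta_i\|_1\le4/K$ or $V(\hat\beta)\le4/K$. Take $\theta=0$ in the first case and $\theta=\hat\beta_1$ in the second. As $K$ is arbitrary, the first claim follows. The second holds because $n^{-1}\sum_i\|\beta_i^*-\theta\|_\infty\ge\tau\xi/\sqrt{2s}$ for every $\theta$. \qed

\subsection{Proof of Theorem~\ref{tesla}}

Fix $t$ with $I=[l:m]=\{t-w,\dots,t+w\}\subset\Bc^j$, and put $\eta=K^{-1/2}$. The constants below do not depend on $K$. Recall that $\|u_i\|_\infty\le\lambda_1$, and that $u_{i,b}=\lambda_1\sgn d_{i,b}$ whenever $d_{i,b}\neq0$.

We first bound the solution near $t$. Let $\pi_i=e^{-|i-t|/w}$, so that $|\pi_i-\pi_{i-1}|\le2\pi_i/w$. Pair \eqref{rec} with $\pi_i\hat\beta_i$ and sum by parts over $[n]$. Using \eqref{E3},
\[
\lambda_1\sum_i\pi_{i-1}\|d_i\|_1+\Big(\lambda_2-\frac{2\lambda_1}w\Big)\sum_i\pi_i\|\hat\beta_i\|_1
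\le\sum_i\pi_ir_i(y_i-r_i)\le\frac14\sum_i\pi_iy_i^2\le Cw .
\]
Consequently
\begin{equation}\label{bv}
\max_{i\in I}\|\hat\beta_i\|_1+\sum_{l<i<m}\|d_i\|_1\le C .
\end{equation}

Let $\theta$ be the tilted Lasso on $I$ with tilt $F=(u_m-u_l)/|I|$, and let $\rho_i$ and $g$ be as in Lemma~\ref{static}. Put $\lambda_2\bar v_i=g+F$, and define $\bar u$ by \eqref{rec} for the constant path $\theta$, starting from $\bar u_l=u_l$. Then $\bar u_m=u_m$. Lemma~\ref{static} gives $\bar v_i\in\partial\|\theta\|_1$ and $\|\bar u_i\|_\infty\le\lambda_1+C\eta w$. Now \eqref{comp} and \eqref{bv} give $\sum_{i\in I}f_i^2\le C\eta w$. Since $r_i=\rho_i-f_i$, it follows that for every $[l':m']\subset I$, every $b$ and large $K$,
\begin{equation}\label{inc}
\Big|u_{m',b}-u_{l',b}-\sum_{i\in[l':m']}(\lambda_2v_{i,b}-g_b)\Big|\le C\sqrt\eta\,w\le\lambda_1 .
\end{equation}

Suppose that $\hat\beta_{t,b}>0$ for some $b\in N^j$. Let $[l':m']\ni t$ be the maximal interval in $I$ on which this coordinate is positive. By \eqref{inc},
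\[
u_{m',b}-u_{l',b}\ge\tfrac34\alpha\lambda_2(m'-l')-\lambda_1 .
\]
If the interval reaches an end of $I$, the right side is at least $11\lambda_1$. Otherwise the left side equals $-2\lambda_1$. Both cases are impossible. Negative values are excluded in the same way.

It remains to treat $b\in S^j$, say with $\theta^j_b>0$. Summation by parts, \eqref{E1} and \eqref{bv} give $|\sum_{i\in I}\delta_i^\top(x_ix_i^\top-\Gamma^j)\delta_i|\le C\eta w$. Hence $\sum_{i\in I}\|\delta_i\|_2^2\le C\eta w$. Since $\theta_b\ge\theta_{\min}/2$, we have $\hat\beta_{i,b}\le0$ for at most $C\eta w$ points of $I$. Suppose that $t$ is one of them, and let $[l':m']\ni t$ be the maximal interval of such points. It does not reach the ends of $I$, so $u_{m',b}-u_{l',b}=2\lambda_1$. Then \eqref{inc} gives $\lambda_1\le C\eta w$, which is false for large $K$. \qed

\subsection{Proof of Theorem~\ref{exact}}

In this proof $c$ and $C$ do not depend on $\lambda_2$. The hypotheses allow us to assume that $\Delta\ge H$, that $L\le\lambda_2^2\sqrt p$, and that $\sqrt{L/\Delta}\le c\lambda_2^2$ for a small $c$. Let $\kappa\le1$.

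\paragraph{The candidate.}
Minimize \eqref{pool} among paths that equal, on each $\Bc^j$, a matrix $\bar\Theta^j$ supported in the support of $\Theta^j$. Let $\bar Z^j$ and $\bar Y^j$ be the subgradients of $\|\cdot\|_F$ and $\|\cdot\|_1$ at $\bar\Theta^{j+1}-\bar\Theta^j$ in the optimality conditions, and set both to zero for $j=0,B$. We may take $\bar Y^j$ to vanish outside the supports of $\Theta^j$ and $\Theta^{j+1}$. Each row of $\bar\Theta^j$ satisfies \eqref{tilt} on $\Bc^j$, with tilt equal to the same row of
\[
F^j=\big(\lambda_1(\bar Z^j-\bar Z^{j-1})+\lambda_3(\bar Y^j-\bar Y^{j-1})\big)/n_j .
\]
We first check that this tilt is small. The normalized Gram matrix on the neighborhood $S_a^j$ has eigenvalues at least $\phi_{\min}/2$. So \eqref{tilt} and \eqref{E1} give, for each row $a$,
\[
\|\bar\Theta^j_a-\Theta^j_a\|_2\le C\lambda_2\big(1+\sqrt p\,\|(\bar Z^j-\bar Z^{j-1})_{a,S^j_a}\|_2\big).
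\]
Summing squares gives $\|\bar\Theta^j-\Theta^j\|_F\le C\lambda_2\sqrt p$. For small $\lambda_2$, each jump of the candidate thus has Frobenius norm at least $\xi\sqrt p/2$. Let $\mu=\max_j\|\bar\Theta^j\|_\infty$. Then $\|\bar Z^j\|_\infty\le4\mu/(\xi\sqrt p)$, and the row bound gives $\mu\le C+C\lambda_2\mu$. Hence $\|\bar Z^j\|_\infty\le C_3/\sqrt p$, with $C_3\ge1$ independent of $\kappa$. Take $\kappa=\alpha/(32C_3)$. Then $\|F^j\|_\infty\le\alpha\lambda_2/8$, and Lemma~\ref{static} applies to every row. In particular, the candidate has the right signs.

That lemma gives $\|\bar\Theta^j-\Theta^j\|_\infty\le C\lambda_2$, and hence $\|\bar Z^j-Z^j\|_\infty\le C\lambda_2/\sqrt p$. So $F^j$ is entrywise within $C\lambda_2^2$ of the nonrandom matrix $\lambda_1(Z^j-Z^{j-1})/n_j$. The subgradient in \eqref{tilt} is the true sign vector, which is also nonrandom. Solving \eqref{tilt} with the help of Lemma~\ref{static}(c), we find nonrandom matrices $\Theta_\circ^j$, supported like $\Theta^j$, such that
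\begin{equation}\label{det}
\|\bar\Theta^j-\Theta^j_\circ\|_\infty\le C\lambda_2^2,\qquad
\|\bar Z^j-Z^j_\circ\|_\infty\le C\lambda_2^2/\sqrt p .
\end{equation}
Here $Z^j_\circ$ is $\Theta_\circ^{j+1}-\Theta_\circ^j$ scaled to unit norm, and $Z^0_\circ=Z^B_\circ=0$.

\paragraph{The dual variables.}
Fix $\Bc^j=[T:T']$. Let $G_i$ be the off-diagonal part of $(X_i-\bar\Theta^jX_i)X_i^\top$, let $\bar G$ be its mean over the block, and put $Q_t=\sum_{i\in[T:t]}(\bar G-G_i)$. Let $\Pi$ keep the entries in the union of the supports of $\Theta^{j-1},\Theta^j,\Theta^{j+1}$, omitting any that do not exist. This set has at most $3s$ entries in each row and column. Let $Z_t$ and $Y_t$ interpolate linearly from $\bar Z^{j-1}$ to $\bar Z^j$ and from $\bar Y^{j-1}$ to $\bar Y^j$. We divide the noise between the two fusion penalties:
\[
U_t=\lambda_1Z_t+\Pi Q_t,\qquad U'_t=\lambda_3Y_t+(Q_t-\Pi Q_t),\qquad\lambda_2V=\bar G+F^j .
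\]
The increments of $U_t+U_t'$ are $\lambda_2V-G_t$, which is the analogue of \eqref{rec}. By Lemma~\ref{static}, $V\in\partial\|\bar\Theta^j\|_1$, and its entries off the support are at most $1-\alpha/2$ in absolute value. The two terms of $U'_t$ have disjoint supports, and $\|Q_t\|_\infty\le C\sqrt{L\Delta}\le\lambda_3$. So $\|U_t'\|_\infty\le\lambda_3$. At $T$ and $T'$ we have $Q_t=0$, so $U_t$ and $U'_t$ are the required subgradients there. It remains to prove that $\|U_t\|_F<\lambda_1$ for $T<t<T'$.

Let $M=(\mathrm{Id}-\Theta_\circ^j)^\top Z_\circ$ with $Z_\circ\in\{Z_\circ^{j-1},Z_\circ^j\}$. These matrices are nonrandom and satisfy $\|M\|_F\le C$. Apply Gaussian concentration to $\|X_i\|_4$, and the Hanson--Wright inequality to $X_i^\top MX_i$. With probability at least $1-(np)^{-2}$, for all $j$ and all $i\in\Bc^j$,
\[
\sum_bX_{i,b}^4\le Cp,\qquad|X_i^\top MX_i-\mathbb EX_i^\top MX_i|\le CL .
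\]
Put $k=\min(t-T,T'-t)$. The first bound gives $\|X_i\|_2^2\le Cp$ and $\|\Pi G_i\|_F\le C\sqrt p$. Together with Lemma~\ref{static}(c), this yields
\[
\|\Pi Q_t\|_F^2\le Cp\min\{k,\omega(k)\}^2\le CpLk\le C\lambda_1\lambda_2^2\sqrt p\,k .
\]
For $\bar Z\in\{\bar Z^{j-1},\bar Z^j\}$ we have $\ip{\bar Z}{\Pi G_i}=X_i^\top(\mathrm{Id}-\bar\Theta^j)^\top\bar ZX_i$. By \eqref{det}, the matrix in this quadratic form differs from the corresponding $M$ by at most $C\lambda_2^2/\sqrt p$ in each entry. The difference has boundedly many nonzero entries in each row and column, so its operator norm obeys the same bound. Therefore
\[
|\ip{\bar Z}{\Pi(\bar G-G_i)}|\le C\lambda_2^2\sqrt p+CL\le C\lambda_2^2\sqrt p .
\]
Summing from the nearer end of the block gives $|\ip{Z_t}{\Pi Q_t}|\le C\lambda_2^2\sqrt p\,k$. Finally, $\|\bar Z^j-\bar Z^{j-1}\|_F\ge\gamma/2$, so the identity in \eqref{chord} gives $\|Z_t\|_F^2\le1-ck/\Delta$. Altogether, for small $\lambda_2$,
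\[
\|U_t\|_F^2\le\lambda_1^2-\lambda_1\sqrt p\,k\,(c\lambda_2-C\lambda_2^2)<\lambda_1^2 .
\]

The candidate is therefore a solution. Compare it with any other solution through \eqref{comp}, summed over the rows. All terms are nonnegative and their sum is zero. The strict bounds on $U_t$ and $V$ force the other solution to be constant on each block and to vanish off the true support. Its fitted values agree with those of the candidate, so the two are equal. \qed

\section*{Appendix}

\subsection*{Technical results}

\begin{lemma}\label{conc}
Under A1, there is an event $\Ec$ of probability at least $1-(np)^{-2}$ on which, for all intervals $J\subset[n]$, all $\rho\in\R^J$ and all $h\in\R^{p+1}$,
\begin{align}
\Big\|\sum_{i\in J}(X_iX_i^\top-\mathbb EX_iX_i^\top)\Big\|_\infty&\le C\omega(|J|),\label{E1}\\
\sum_b\max_{J'\subset J}\Big(\sum_{i\in J'}\rho_iX_{i,b}\Big)^2&\le C(p+|J|+L)\|\rho\|_2^2,\label{E2}\\
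\sum_{i\in J}(X_i^\top h)^2&\le C(|J|+L)\|h\|_1^2.\label{E3}
\end{align}
The maximum in \eqref{E2} is over subintervals.
\end{lemma}

\begin{proof}
Bernstein's inequality and a union bound give \eqref{E1}, which implies \eqref{E3}. Let $P(\rho)$ be the square root of the left side of \eqref{E2}. It is a seminorm in $\rho$. For a fixed unit vector $\rho$, Doob's inequality gives $\mathbb EP(\rho)^2\le16(p+1)$. Moreover, $P(\rho)$ is a $1$-Lipschitz function of the data in the Frobenius norm. So it exceeds $4\sqrt{p+1}+t$ with probability at most $\exp(-t^2/(2\phi_{\max}))$. Take $t=C\sqrt{|J|+L}$, and a union bound over $J$ and over a $1/2$-net of the unit sphere with at most $5^{|J|}$ points.
\end{proof}

\begin{lemma}\label{static}
Assume A1--A3. There is a constant $C_1$ such that, for every sufficiently small constant $\lambda_2$, the following holds on $\Ec$ with $H=\lceil C(\lambda_2)L\rceil$. Let $I\subset\Bc^j$ with $|I|\ge H$, and let $\|F\|_\infty\le\alpha\lambda_2/8$. For $\theta$ supported in $S^j$, write $\rho_i=y_i-x_i^\top\theta$ and $g=|I|^{-1}\sum_{i\in I}\rho_ix_i$. Exactly one such $\theta$ satisfies
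\begin{equation}\label{tilt}
(g+F)_{S^j}\in\lambda_2\,\partial\|\theta_{S^j}\|_1 .
\end{equation}
We call it the tilted Lasso on $I$ with tilt $F$. It has the following properties.
\begin{enumerate}
\item[(a)] $\|\theta-\theta^j\|_1\le C_1\lambda_2\le\theta_{\min}/2$. In particular, $\sgn\theta=\sgn\theta^j$.
\item[(b)] $\|g_{N^j}\|_\infty\le(1-3\alpha/4)\lambda_2$.
\item[(c)] $\|g-\Gamma^j(\theta^j-\theta)\|_\infty\le C_1\sqrt{L/|I|}$, and $\|\sum_{i\in J}(\rho_ix_i-g)\|_\infty\le C_1\omega(|J|)$ for $J\subset I$. The last bound is at most $\alpha\lambda_2|J|/8$ when $|J|\ge H$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{E1}, the matrix $|I|^{-1}\sum_{i\in I}x_{i,S^j}x_{i,S^j}^\top$ has eigenvalues at least $\phi_{\min}/2$. Thus \eqref{tilt} is the optimality condition of a strongly convex problem, and it has exactly one solution. Put $h=\theta^j-\theta$. By \eqref{E1}, for $J\subset I$,
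\begin{equation}\label{dev}
\Big\|\sum_{i\in J}\rho_ix_i-|J|\Gamma^jh\Big\|_\infty\le C\omega(|J|)(1+\|h\|_1).
\end{equation}
In particular, $\|g-\Gamma^jh\|_\infty\le\eta(1+\|h\|_1)$ with $\eta=C\sqrt{L/|I|}$. Choose $H$ so large that $\eta\le\alpha\lambda_2/32$. By \eqref{tilt}, $\|g_{S^j}\|_\infty\le(1+\alpha/8)\lambda_2$, and therefore
\[
\|h\|_1\le\frac s{\phi_{\min}}\|(\Gamma^jh)_{S^j}\|_\infty\le\frac s{\phi_{\min}}(2\lambda_2+\eta\|h\|_1).
\]
For small $\lambda_2$ this gives $\|h\|_1\le4s\lambda_2/\phi_{\min}\le1$, and (a) follows. Part (c) then follows from \eqref{dev}, after enlarging $H$. Finally, A3 gives
\[
\|g_{N^j}\|_\infty\le(1-\alpha)\big((1+\alpha/8)\lambda_2+2\eta\big)+2\eta\le(1-3\alpha/4)\lambda_2 .\qedhere
\]
\end{proof}

\subsection*{Known results used in the proofs}

Let $X$ be a centered Gaussian vector whose covariance has norm at most $\phi_{\max}$, and let $t\ge1$. The first three facts can be found in Vershynin (2018).
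\begin{itemize}
\item \emph{Gaussian concentration.} A $1$-Lipschitz function of $X$ exceeds its mean by $t$ with probability at most $\exp(-t^2/(2\phi_{\max}))$.
\item \emph{Bernstein.} A centered sum of $k$ independent products of two jointly Gaussian standard variables exceeds $C(\sqrt{kt}+t)$ in absolute value with probability at most $2e^{-t}$.
\item \emph{Hanson--Wright.} For a fixed matrix $M$, we have $|X^\top MX-\mathbb EX^\top MX|\le Ct\|M\|_F$ with probability at least $1-2e^{-t}$.
\item \emph{Doob.} A martingale $(W_i)_{i\le k}$ satisfies $\mathbb E\max_iW_i^2\le4\,\mathbb EW_k^2$.
\item \emph{Hardy--Littlewood.} For $a_i\ge0$ and $\sigma>0$, at most $9\sigma^{-1}\sum_ia_i$ integers $m$ satisfy $\sum_{|i-m|\le h}a_i>\sigma h$ for some integer $h\ge1$.
\end{itemize}

\section*{References}
\begin{description}
\item Ahmed, A. and Xing, E. P. (2009). Recovering time-varying networks of dependencies in social and biological studies. \emph{Proc. Natl. Acad. Sci.} 106, 11878--11883.
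\item Bai, Y. and Safikhani, A. (2022). A unified framework for change point detection in high-dimensional linear models. arXiv:2207.09007.
\item Bleakley, K. and Vert, J.-P. (2011). The group fused Lasso for multiple change-point detection. arXiv:1106.4199.
\item Gibberd, A. and Roy, S. (2017). Multiple changepoint estimation in high-dimensional Gaussian graphical models. arXiv:1712.05786.
\item Kaul, A., Zhang, H., Tsampourakis, K. and Michailidis, G. (2020). Inference on the change point for high dimensional dynamic graphical models. arXiv:2005.09711.
\item Kolar, M., Song, L. and Xing, E. P. (2009). Sparsistent learning of varying-coefficient models with structural changes. \emph{Advances in Neural Information Processing Systems} 22.
\item Kolar, M. and Xing, E. P. (2010). Estimating networks with jumps. arXiv:1012.3795. Journal version in \emph{Electron. J. Stat.} 6 (2012), 2069--2106. We refer to the arXiv version.
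\item Le Bars, B., Humbert, P., Kalogeratos, A. and Vayatis, N. (2019). Learning the piece-wise constant graph structure of a varying Ising model. arXiv:1910.08512.
\item Li, W., Wang, D. and Rinaldo, A. (2023). Divide and conquer dynamic programming: an almost linear time change point detection methodology in high dimensions. arXiv:2301.10942.
\item Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.
\item Lin, Y., Poignard, B., Pong, T. K. and Takeda, A. (2024). Change point detection in precision matrices with D-trace loss. arXiv:2410.04057.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. \emph{Ann. Statist.} 34, 1436--1462.
\item Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.
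\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.
\item Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{IEEE International Symposium on Information Theory}.
\item Zhang, Z., Lange, K. and Sabatti, C. (2012). Reconstructing DNA copy number by joint segmentation of multiple sequences. arXiv:1202.5064.
\end{description}

\end{document}
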